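# Strong convergence of the Solodov–Svaiter proximal method by a direct Cauchy argument

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solodov and Svaiter combined inexact proximal steps for a maximal monotone operator on a real Hilbert space with projections onto two halfspaces. For a fixed relative tolerance $\sigma<1$ and regularization parameters bounded from above, they proved that the iterates converge strongly to the zero nearest the starting point if a zero exists, and tend to infinity in norm otherwise. We give a short proof of both statements, for the same algorithm and under the same assumptions. The auxiliary halfspace of the method is defined by a nonnegative combination of earlier cuts. Monotonicity then shows directly that the iterates, if bounded, form a Cauchy sequence. The argument uses neither weak convergence nor subsequences. The same observation shows that the method is well defined when there is no zero, without the sum theorem for maximal monotone operators.

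**Key words.** proximal point algorithm – Haugazeau's method – strong convergence – constraint aggregation

## 1. Introduction

Let $T$ be a maximal monotone operator on a real Hilbert space $\mathcal H$. We are interested in the inclusion

$$0\in T(x), \tag{1}$$

whose solution set $S$ may be empty.

The proximal point method of Martinet [12] and Rockafellar [14] passes from $x^k$ to the solution of $0\in T(x)+\mu_k(x-x^k)$, where $\mu_k>0$. When $S\ne\emptyset$ and $\sup_k\mu_k<\infty$, the iterates converge weakly, but Güler [7] showed that they need not converge in norm. Solodov and Svaiter [15] obtained norm convergence by following each inexact proximal step with a projection of $x^0$ onto the intersection of two halfspaces, a device that goes back to Haugazeau [8]. For that method (Algorithm 1 below), with $\sup_k\mu_k<\infty$, they proved that $x^k\to P_S(x^0)$ if $S\neq\emptyset$ [15, Theorem 1], and that $\|x^k\|\to\infty$ if $S=\emptyset$ [15, Theorem 2].

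All the proofs of the first statement known to us follow one plan. They extract a weakly convergent subsequence and place its limit in $S$ by weak–strong closedness of the graph of $T$. They then identify that limit with the projection of $x^0$ onto the closed convex set $S$, and pass from weak to strong convergence. Bauschke and Combettes [2] made this plan into a general principle. The most compact version we know is [1, Proposition 2.1]; see also [3, Sect. 4.3], and [10, 11] for recent extensions. The second statement needs further tools in [15]. There $T$ is truncated to a ball, the truncation is maximal monotone by Rockafellar's sum theorem, and an existence theorem for operators with bounded domain gives it a zero.

Cauchy arguments are known for the monotone hybrid method [16]. That is a different algorithm: like the shrinking projection method [17], it retains all earlier constraints, so that the sets onto which one projects are nested. The sets in Algorithm 1 need not be nested. Weak compactness has also been removed from the analysis of some other iterations by proof mining [6].

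In this paper we show that monotonicity of $T$ makes up for the lack of nesting. Late iterates almost satisfy any fixed earlier cut, hence any fixed nonnegative combination of cuts, and the auxiliary halfspace is defined by such a combination. This gives the Cauchy property, and both theorems follow. None of the tools listed in the third paragraph is needed. In their place we use the multiplier rule for two linear inequalities, an elementary fact which we prove. The only theorem quoted from monotone operator theory is Minty's, and it serves only to show that the proximal subproblems can be solved.

Several ingredients are old. The estimates on consecutive iterates come from [8, 15]. Combining constraints with nonnegative multipliers is the aggregation technique of nonsmooth and convex optimization [9, 5]. The symmetrized double sum in Proposition 2 is familiar from extension theorems for monotone sets [13, 4]. What we have not found in the literature is their use to prove the Cauchy property and well-definedness for the two-halfspace method.

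Section 2 gives the one estimate we need on inexact proximal steps. Section 3 states the algorithm and the multiplier rule. Section 4 proves the two theorems, and Sect. 5 comments on the argument.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and the norm. All limits in $\mathcal H$ are in norm. For finitely many vectors or functions, $\operatorname{cone}\{\cdots\}$ is the set of their nonnegative linear combinations, with $\operatorname{cone}\emptyset=\{0\}$. The point of a set $A$ nearest to $x$ is denoted by $P_A(x)$. If $A$ is nonempty, closed and convex, this point exists, is unique, and satisfies

$$\langle z-P_A(x),\,x-P_A(x)\rangle\le 0\qquad\text{for all } z\in A. \tag{2}$$

## 2. Inexact proximal steps

The error criterion is that of [15].

**Definition 1.** Let $x\in\mathcal H$, $\mu>0$ and $\sigma\in[0,1)$. A pair $(y,v)$ is an *inexact solution with tolerance $\sigma$* of $0\in T(\cdot)+\mu(\cdot-x)$ if

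$$v\in T(y),\qquad \|v+\mu(y-x)\|\le\sigma\max\{\|v\|,\ \mu\|y-x\|\}.$$

Minty's theorem [13] states that, for $T$ maximal monotone and any $x\in\mathcal H$ and $\mu>0$, there exist $y$ and $v\in T(y)$ with $v+\mu(y-x)=0$. So inexact solutions always exist.

The next estimate is a variant of one in [15]. It appears with this constant in [11, Lemma 2.4].

**Proposition 1.** *Let $(y,v)$ be as in Definition 1. If $\langle z-y,v\rangle\le0$, then*

$$\max\{\|x-y\|,\ \|v\|/\mu\}\le\frac{2}{1-\sigma^2}\,\|x-z\|.$$

*Proof.* Put $a=x-y$, $b=v/\mu$ and $m=\max\{\|a\|,\|b\|\}$. Then $\|a-b\|\le\sigma m$, so

$$(1-\sigma^2)m^2\le\|a\|^2+\|b\|^2-\|a-b\|^2=2\langle x-y,b\rangle\le2\langle x-z,b\rangle\le 2m\|x-z\|.\qquad\square$$

## 3. The algorithm

We state the method of [15], giving names to the affine functions that define its halfspaces.

**Algorithm 1.** Fix $x^0\in\mathcal H$ and $\sigma\in[0,1)$. Given $x^k$, pick $\mu_k>0$ and any inexact solution $(y^k,v^k)$, with tolerance $\sigma$, of $0\in T(\cdot)+\mu_k(\cdot-x^k)$. Put

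$$h_k(z)=\langle z-y^k,v^k\rangle,\qquad g_k(z)=\langle z-x^k,x^0-x^k\rangle,$$

$$H_k=\{z\mid h_k(z)\le0\},\qquad W_k=\{z\mid g_k(z)\le0\},$$

and let

$$x^{k+1}=P_{H_k\cap W_k}(x^0).$$

We call the functions $h_k$ *cuts*. To handle the projection step we need Farkas' lemma and the Karush–Kuhn–Tucker condition for two linear inequalities. Both are standard, and we include a proof for completeness.

**Lemma 1.** *Let $f_1,f_2$ be continuous affine functions on $\mathcal H$, and let $A=\{z\mid f_1(z)\le0,\ f_2(z)\le0\}$.*

1. *If $A=\emptyset$, the constant function $1$ belongs to $\operatorname{cone}\{f_1,f_2\}$.*
2. *If $A\ne\emptyset$, $x\in\mathcal H$ and $p=P_A(x)$, the function $\langle\cdot-p,x-p\rangle$ belongs to $\operatorname{cone}\{f_1,f_2\}$.*

*Proof.* 1. The range of $(f_1,f_2)$ is an affine subspace of $\mathbb R^2$ that misses the quadrant $(-\infty,0]^2$. Being a point or a line, it lies in a line $\alpha_1t_1+\alpha_2t_2=1$ that misses this quadrant. That line meets neither negative half-axis, so $\alpha_1,\alpha_2\ge0$.

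2. For each $i$ with $f_i(p)=0$, write $f_i=\langle\cdot-p,a_i\rangle$. Let $N$ be the cone generated by these $a_i$, which is closed because it is finitely generated. It suffices to show that $x-p\in N$. Write $x-p=n+d$ with $n=P_N(x-p)$. Applying (2) to $N$ at the points $n+a_i$ and $0$ gives $\langle a_i,d\rangle\le0$ and $\langle n,d\rangle\ge0$. Hence $p+td\in A$ for small $t>0$, and (2) applied to $A$ gives $0\ge\langle d,x-p\rangle\ge\|d\|^2$. So $d=0$. $\square$

## 4. Convergence analysis

Put $r_k=\|x^k-x^0\|$. The analysis rests on two relations. The first is the monotonicity of $T$, written in terms of the cuts:

$$h_i(y^j)+h_j(y^i)=-\langle y^i-y^j,v^i-v^j\rangle\le0. \tag{3}$$

The second is the expansion of a square:

$$\|z-x^j\|^2=\|z-x^0\|^2-r_j^2+2g_j(z)\qquad\text{for all }z\in\mathcal H. \tag{4}$$

The next two propositions make no assumption on $S$.

**Proposition 2.** *Whatever choices are made in Algorithm 1, the iterate $x^k$ is defined for every $k$, and*

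$$g_k\in\operatorname{cone}\{h_i\mid i<k\}. \tag{5}$$

*Proof.* We use induction, starting from $g_0=0$. Suppose that $x^k$ is defined and (5) holds. Then $\operatorname{cone}\{h_k,g_k\}\subseteq\operatorname{cone}\{h_0,\dots,h_k\}$.

If $H_k\cap W_k$ were empty, part 1 of Lemma 1 would give $\sum_{i\le k}\lambda_ih_i\equiv1$ with $\lambda_i\ge0$, necessarily not all zero. Evaluating at each $y^j$ and using (3), we would get

$$0<\sum_{j\le k}\lambda_j=\sum_{i,j\le k}\lambda_i\lambda_jh_i(y^j)=\frac12\sum_{i,j\le k}\lambda_i\lambda_j\big(h_i(y^j)+h_j(y^i)\big)\le0.$$

So $x^{k+1}$ is defined, and part 2 of Lemma 1 gives $g_{k+1}\in\operatorname{cone}\{h_k,g_k\}$. $\square$

Since $g_k(x^{k+1})\le0$, relation (4) yields

$$\|x^{k+1}-x^k\|^2\le r_{k+1}^2-r_k^2. \tag{6}$$

In particular, $\{r_k\}$ is nondecreasing. Let $r\in[0,\infty]$ be its limit.

**Proposition 3.** *If $\sup_k\mu_k<\infty$ and $r<\infty$, then $\{x^k\}$ converges strongly to a point of $S$.*

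*Proof.* By (6), $x^{k+1}-x^k\to0$. Since $x^{k+1}\in H_k$ and $\{\mu_k\}$ is bounded, Proposition 1 gives

$$y^k-x^k\to0,\qquad v^k\to0.$$

In particular, $\|y^k-x^0\|\to r$, and $\{y^k\}$ is bounded.

Fix $j$, and use (5) to write $g_j=\sum_{i<j}\lambda_ih_i$ with $\lambda_i\ge0$. By (3),

$$g_j(y^k)\le\sum_{i<j}\lambda_i\langle y^k-y^i,v^k\rangle. \tag{7}$$

The sum is finite and its coefficients do not depend on $k$, so it tends to $0$ as $k\to\infty$. Taking $z=y^k$ in (4), we obtain

$$\limsup_{k\to\infty}\|y^k-x^j\|\le\sqrt{r^2-r_j^2}.$$

This holds for every $j$. The triangle inequality through $y^k$ therefore gives

$$\|x^i-x^j\|\le\sqrt{r^2-r_i^2}+\sqrt{r^2-r_j^2}\qquad\text{for all }i,j. \tag{8}$$

Thus $\{x^k\}$ is a Cauchy sequence. Let $\bar x$ be its limit, which is also the limit of $\{y^k\}$. Whenever $w\in T(z)$, we have

$$\langle z-\bar x,w\rangle=\lim_{k\to\infty}\langle z-y^k,w-v^k\rangle\ge0.$$

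By the maximality of $T$, it follows that $0\in T(\bar x)$. $\square$

### 4.1. The case $S\ne\emptyset$

**Theorem 1.** *Suppose that $S\ne\emptyset$. Every sequence $\{x^k\}$ produced by Algorithm 1 with $\sup_k\mu_k<\infty$ converges strongly to $P_S(x^0)$.*

*Proof.* Let $z\in S$. Monotonicity gives $h_i(z)\le0$ for all $i$, so $g_k(z)\le0$ by (5). Then (4) gives

$$\|z-x^k\|^2+\|x^k-x^0\|^2\le\|z-x^0\|^2.$$

Hence $r<\infty$, and $x^k\to\bar x\in S$ by Proposition 3. In the limit,

$$\|z-\bar x\|^2+\|\bar x-x^0\|^2\le\|z-x^0\|^2\qquad\text{for all }z\in S.$$

So $\bar x$ is the unique point of $S$ nearest to $x^0$. $\square$

### 4.2. The case $S=\emptyset$

**Theorem 2.** *Suppose that $S=\emptyset$. Then all iterates of Algorithm 1 are still defined, and $\|x^k\|\to\infty$ provided that $\sup_k\mu_k<\infty$.*

*Proof.* The iterates are defined by Proposition 2. If $\sup_k\mu_k<\infty$, Proposition 3 forces $r=\infty$. $\square$

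## 5. Concluding remarks

We have derived both theorems of [15] from the invariant (5). If the sets $H_k\cap W_k$ were nested, we would have $g_j(x^k)\le0$ for all $k>j$, and (4) would give the Cauchy property at once. Inequality (7) supplies the same conclusion in the limit $k\to\infty$, which is enough. No bound on the multipliers is needed, because $j$ stays fixed while $k$ grows. The cuts are combined only in the proof, and the algorithm still stores just two halfspaces.

Maximality of $T$ is used twice: to solve the subproblems, and to recognize the limit as a zero. Nonemptiness of $H_k\cap W_k$ and the Cauchy estimate use nothing about $T$ beyond the monotonicity of the computed pairs $(y^k,v^k)$.

Finally, the same proof allows $\sup_k\mu_k<\infty$ to be weakened to $\sum_k\mu_k^{-2}=\infty$ in both theorems. Indeed, if $r<\infty$, then (6) and Proposition 1 give $y^k-x^k\to0$ and $\sum_k\|v^k\|^2/\mu_k^2<\infty$. So $v^k\to0$ along some infinite set of indices. Letting $k$ run through that set in the proof of Proposition 3 still gives (8) for all $i,j$, and still gives $0\in T(\bar x)$.

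## References

1. Alotaibi, A., Combettes, P.L., Shahzad, N. (2015): Best approximation from the Kuhn–Tucker set of composite monotone inclusions. *Numer. Funct. Anal. Optim.* **36**, 1513–1532. arXiv:1401.8005
2. Bauschke, H.H., Combettes, P.L. (2001): A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces. *Math. Oper. Res.* **26**, 248–264
3. Combettes, P.L. (2024): The geometry of monotone operator splitting methods. *Acta Numer.* **33**, 487–632. arXiv:2310.08443
4. Debrunner, H., Flor, P. (1964): Ein Erweiterungssatz für monotone Mengen. *Arch. Math.* **15**, 445–447
5. Ermoliev, Y.M., Kryazhimskii, A.V., Ruszczyński, A. (1997): Constraint aggregation principle in convex optimization. *Math. Program.* **76**, 353–372
6. Ferreira, F., Leuştean, L., Pinto, P. (2019): On the removal of weak compactness arguments in proof mining. *Adv. Math.* **354**, 106728
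7. Güler, O. (1991): On the convergence of the proximal point algorithm for convex minimization. *SIAM J. Control Optim.* **29**, 403–419
8. Haugazeau, Y. (1968): *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes*. Thèse, Université de Paris
9. Kiwiel, K.C. (1983): An aggregate subgradient method for nonsmooth convex minimization. *Math. Program.* **27**, 320–341
10. Madariaga, J.I. (2026): An abstract stochastic Haugazeau method for best approximation. arXiv:2603.00891
11. Marques Alves, M., Navarro Caballero, J.E., Geremia, M., Marcavillaca, R.T. (2024): A strongly convergent inertial inexact proximal-point algorithm for monotone inclusions with applications to variational inequalities. arXiv:2407.03485
12. Martinet, B. (1970): Régularisation d'inéquations variationnelles par approximations successives. *Rev. Française Informat. Recherche Opérationnelle* **4**, 154–159
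13. Minty, G.J. (1962): Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* **29**, 341–346
14. Rockafellar, R.T. (1976): Monotone operators and the proximal point algorithm. *SIAM J. Control Optim.* **14**, 877–898
15. Solodov, M.V., Svaiter, B.F. (2000): Forcing strong convergence of proximal point iterations in a Hilbert space. *Math. Program.* **87**, 189–202
16. Su, Y., Qin, X. (2008): Strong convergence of monotone hybrid method for fixed point iteration processes. *J. Syst. Sci. Complex.* **21**. doi:10.1007/s11424-008-9129-3
17. Takahashi, W., Takeuchi, Y., Kubota, R. (2008): Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces. *J. Math. Anal. Appl.* **341**, 276–286
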